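# Conditional Independence of Infinite Streams in Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interference and Granger non-causality are conditional-independence (CI) statements about entire streams of random variables. They condition on infinitely many observations, and they can hold although every finite truncation fails. We show that such statements are decidable for all dynamic Bayesian networks (DBNs) with finite domains and rational parameters, without any positivity or ergodicity assumption. The problem is PSPACE-complete for DBNs. For explicitly given hidden Markov chains it is in NC, hence in polynomial time. The same bounds hold in the stationary regime, where the past is infinite too. As a consequence, one can decide whether the total information that one stream reveals about a second, given a third, is bounded. We also show that model checking temporal specifications over stream CI propositions is Turing-equivalent to the Skolem problem. Our main tool is an exact formula for the polynomial identities that the posterior of a hidden Markov chain satisfies almost surely after infinitely many observations.

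## 1 Introduction

Dynamic Bayesian networks (DBNs) describe finite-state stochastic processes succinctly, by specifying how each variable depends on a few variables of the current and the previous time slice. Aghamov et al. (2025) proposed to verify the conditional independencies of a DBN against temporal specifications, with information-flow security as a motivating application. Their atomic propositions relate variables within one slice. They gave algorithms for the graphical version of the problem and proved the stochastic version Skolem-hard.

The independencies that matter in security and causal analysis are rarely confined to one slice. An attacker records all outputs, and Granger causality conditions on the whole past. A conditioning value is then an infinite word, typically of probability zero. The conditional probabilities are limits, and their distribution, first studied by Blackwell (1957), has no known closed form in general. In this paper we show that exact conditional independence remains decidable in this setting.

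**Example 1.1.** Write $X^<$, $X^=$ and $X^>$ for the past, present and future of a variable $X$, and $X^*$ for all three together.

1. $(O^*\perp S^*\mid L^*)$ says that the output stream reveals nothing about the secret stream to an observer of the low-security inputs.
2. $(Y^=\perp X^<\mid Y^<,Z^<)$, read in the stationary regime, says that $X$ does not Granger-cause $Y$ given $Z$ (Granger 1969; Florens and Mouchart 1982). Equivalently, the conditional transfer entropy vanishes.
3. $(X^=\perp Y^=\mid Z^*)$ says that the smoothing distribution of the current values of $X$ and $Y$ factorises.

Variables that are not mentioned are hidden.

One might hope to settle such statements by checking all finite horizons. This fails even when all parameters are positive.

**Example 1.2.** The matrices

$$N_0=\begin{pmatrix}9&1\\1&3\end{pmatrix},\qquad N_1=\begin{pmatrix}3&1\\1&9\end{pmatrix},\qquad G=\begin{pmatrix}2&1\\1&2\end{pmatrix}$$

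satisfy $N_0GN_0^\top+N_1GN_1^\top=104\,G$. Consider binary variables $X,Y,Z$. Initially $(X,Y)$ has distribution $G/6$ and $Z$ is an independent fair coin. A step leads from $(x,y,z)$ to $(x',y',z')$ with probability

$$\frac{N_{z'}(x,x')\,N_{z'}(y,y')\,G(x',y')}{104\,G(x,y)}.$$

The factors $G$ telescope along a run. So for $t\le n$, given $Z^{0:n}=z_0\dots z_n$, the probability of $(X^{0:t},Y^{0:t})=(x,y)$ is proportional to

$$g(x)\,g(y)\,(KGK^\top)(x_t,y_t),$$

where $g(x)=\prod_{i=1}^tN_{z_i}(x_{i-1},x_i)$ and $K=N_{z_{t+1}}\cdots N_{z_n}$.

The matrix $KGK^\top$ is invertible. Hence $X^t$ and $Y^t$ are dependent given every value of $Z^{0:n}$, for every $n\ge t$. As $n\to\infty$, however, both columns of $K$ converge to a common direction $b$, by Birkhoff's contraction theorem (Seneta 1981). The normalised matrix $KGK^\top$ thus tends to a multiple of $bb^\top$, and the limiting distribution factorises for every $t$. Therefore $(X^*\perp Y^*\mid Z^*)$ holds.

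### 1.1 Contributions

1. In Sec. 3, we extend the specification formalism of Aghamov et al. to *stream CI propositions*, which may refer to the past, present and future of each variable.
2. In Sec. 4, we determine all polynomial identities of a given degree that the limit posterior of a labelled Markov chain satisfies almost surely. For fixed degree, they can be tested in NC. This is the technical core of the paper.
3. In Sec. 5, we show that deciding whether a stream CI proposition holds at a given time, or at all times, is PSPACE-complete for DBNs and in NC for explicit chains. The times at which it holds form the zero set of a computable linear recurrence sequence. It follows that full temporal model checking is equivalent to the Skolem problem.
4. In Sec. 6, we obtain the same complexity in the stationary regime, which decides Granger non-causality with hidden variables. We also show that the conditional mutual information of streams is either bounded or linear in time, and we decide which.

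### 1.2 Related Work

The closest work is that of Carelli and Finkbeiner (2026), whose temporal logic can condition on finite and infinite traces. The full logic is undecidable. Its decidable linear fragment expresses CI given finite histories, and its decidable qualitative fragment compares probabilities only with $0$ and $1$. We know of no earlier decision procedure for CI given an infinite trace. Granger non-causality has algebraic characterisations for linear state-space models (Barnett and Seth 2015), where the optimal filter is linear.

Two known algorithms decide special cases of the problem in Sec. 4. Identities of degree one amount to equivalence of labelled Markov chains (Schützenberger 1961; Paz 1971; Tzeng 1996). The vanishing of a single quadratic monomial amounts to two chains having total variation distance one, which Chen and Kiefer (2014) decide in polynomial time. Hrushovski et al. (2018) compute the polynomial identities satisfied by all finite products of given matrices. Ex. 1.2 shows that further identities can appear in the limit.

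Our proofs borrow three ideas.

- Obtaining rank-one limits of random matrix products from martingales goes back to Furstenberg (see Bougerol and Lacroix 1985). In filtering, the existence of a rank-one limit is a hypothesis that can fail (Kaijser 1975; Kochman and Reeds 2006; Chigansky and van Handel 2010). We need rank one only on a subspace, where it always holds.
- The auxiliary measure in Lem. 4.4 is the matrix equilibrium state of Feng and Lau (2002). See Morris (2018) for its relation to Kronecker powers.
- Testing all words at once by a sum of squares follows Tzeng (1996).

Two preprints of December 2026 announce that the Skolem problem is decidable (arXiv:2612.20482; Baccetti 2026). Combined with Thm. 5.4, this makes full temporal model checking decidable. None of our proofs depends on these preprints.

## 2 Preliminaries

**Conditional independence.** For $\sigma$-algebras $\mathcal X,\mathcal Y,\mathcal Z$, we write $(\mathcal X\perp\mathcal Y\mid\mathcal Z)$ if $\Pr[F\cap F'\mid\mathcal Z]=\Pr[F\mid\mathcal Z]\Pr[F'\mid\mathcal Z]$ almost surely for all $F\in\mathcal X$ and $F'\in\mathcal Y$. A set of random variables stands for the $\sigma$-algebra it generates. We use two standard facts.

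- If $\mathcal X_n$ and $\mathcal Y_n$ increase and generate $\mathcal X$ and $\mathcal Y$, then $(\mathcal X\perp\mathcal Y\mid\mathcal Z)$ holds iff $(\mathcal X_n\perp\mathcal Y_n\mid\mathcal Z)$ holds for all $n$.
- If $\mathcal F_n$ increases and generates $\mathcal F$, then $\Pr[F\mid\mathcal F_n]\to\Pr[F\mid\mathcal F]$ almost surely and in $L^1$ (Lévy's theorem).

**DBNs and explicit chains.** A DBN has a finite set $\mathbf V$ of variables with finite domains. An initial Bayesian network gives the distribution $\pi$ of $\mathbf V^0$, and a step network gives that of $\mathbf V^{t+1}$ given $\mathbf V^t$. Both are specified by tables of rational numbers. Thus $(\mathbf V^t)_{t\ge0}$ is a Markov chain on the exponentially large set $Q$ of valuations. We denote its row-stochastic transition matrix by $P$.

An *explicit chain* lists $Q$, $\pi$ and $P$ directly, and its variables are functions on $Q$. This covers finite hidden Markov models. We write $\mathbf V^t$ for the state at time $t$ in this case too.

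The limit $\bar\pi=\lim_n\frac1n\sum_{t<n}\pi P^t$ always exists and is invariant under $P$. The *stationary regime* is the two-sided chain $(\mathbf V^t)_{t\in\mathbb Z}$ with marginals $\bar\pi$ and transition matrix $P$.

**Labelled Markov chains (LMCs).** An LMC consists of finite sets $Q$ and $\Sigma$ and non-negative rational matrices $(M_a)_{a\in\Sigma}$ whose sum is stochastic. In state $p$, it emits $a$ and moves to $q$ with probability $M_a(p,q)$. We put $M_{a_1\dots a_n}=M_{a_1}\cdots M_{a_n}$, and use the same convention for other families of matrices. The all-ones column vector is $\mathbf 1$. Almost every run enters a bottom strongly connected component (BSCC) and stays there.

**Linear recurrence sequences (LRS).** A rational LRS is a sequence $u_t=vA^tw$ with $v,A,w$ rational. The Skolem problem asks whether $u_t=0$ for some $t$. By the Skolem–Mahler–Lech theorem, the zero set of an LRS is ultimately periodic.

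**Parallel algebra.** NC denotes logspace-uniform NC. Polynomials are given by their full lists of coefficients.

**Lemma 2.1.** *The following tasks are in NC.*

1. *Computing products, powers with unary exponent, characteristic polynomials, and bases of kernels and column spaces of rational matrices.*
2. *Deciding whether a system of rational polynomial equations and inequalities in at most two variables has a real solution.*
3. *Given rational $n\times n$ matrices $(A_a)_{a\in\Gamma}$ and a rational matrix $B$, computing the span of the columns of all $A_wB$. Here $w$ ranges over $\Gamma^*$, or over $\Gamma^t$ for a given unary $t$.*

*Proof.* For (1), see Berkowitz (1984) and Borodin, von zur Gathen and Hopcroft (1982). For (2), see Ben-Or, Kozen and Reif (1986) and Renegar (1992). For (3), put $\Theta(S)=\sum_aA_aSA_a^\top$. Then

$$\Theta^t(BB^\top)=\sum_{w\in\Gamma^t}(A_wB)(A_wB)^\top,$$

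and the column space of this matrix is the required span for $\Gamma^t$. For $\Gamma^*$, words of length below $n$ suffice, so we sum over $t<n$. ∎

NC computations need only polylogarithmic space. The explicit chain of a DBN has exponential size, and each of its bits is computable in polynomial space. Hence *an NC algorithm for explicit chains yields a PSPACE algorithm for DBNs*, in which unary inputs may be given in binary.

## 3 A Specification Formalism for Conditional Independence of Streams

**Definition 3.1.** A *stream term* has the form $X^<$, $X^=$ or $X^>$ for a variable $X$. At time $t$, these terms denote $\{X^s:0\le s<t\}$, $\{X^t\}$ and $\{X^s:s>t\}$, respectively.

A *stream CI proposition* is an expression $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$, where $\mathbf X,\mathbf Y,\mathbf Z$ are sets of stream terms. It *holds at time $t$* if the sets of random variables denoted at time $t$ satisfy the CI statement. It *holds in the stationary regime* if it holds at time $0$ of the two-sided chain, where $X^<$ denotes $\{X^s:s<0\}$.

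The stochastic CI propositions of Aghamov et al. are those that use only terms $X^=$. Other ultimately periodic sets of time points can be expressed by adding a deterministic clock and copies of variables that are blanked at the unwanted times.

A finite set $A$ of propositions defines a *trace* in $(2^A)^\omega$, which lists the propositions that hold at each time. The *stream model-checking problems* ask whether this trace satisfies a given formula of linear temporal logic (LTL), or is accepted by a given non-deterministic Büchi automaton (NBA).

**Main result 3.2.** *The following problems are PSPACE-complete for DBNs and in NC for explicit chains.*

1. *Does a stream CI proposition hold at a given time $t$? Here $t$ is in binary for DBNs and in unary for explicit chains.*
2. *Does it hold at all times?*
3. *Does it hold in the stationary regime?*
4. *For sets of variables $\mathbf X,\mathbf Y,\mathbf Z$, is the conditional mutual information $I(\mathbf X^{0:n};\mathbf Y^{0:n}\mid\mathbf Z^{0:n})$ bounded in $n$?*

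*Moreover, every trace is ultimately periodic, and the stream LTL and NBA model-checking problems are Turing-equivalent to the Skolem problem.*

## 4 Polynomial Identities of the Limit Posterior

Fix an LMC and a degree $d\ge1$. Let $\nu_q$ be the distribution on $\Sigma^\omega$ of the word emitted from state $q$. Put

$$\nu=\sum_q\nu_q,\qquad \beta_q=\frac{d\nu_q}{d\nu}.$$

We call the column vector $\beta(z)$ the *limit posterior*. It is the conditional distribution of a uniformly chosen initial state, given the emitted word $z$. Throughout, "almost every" refers to $\nu$.

Let $W_d\subseteq\mathbb R^{Q^d}$ be the smallest subspace that contains $\beta(z)^{\otimes d}$ for almost every $z$. A homogeneous polynomial of degree $d$ is a linear form in $\beta^{\otimes d}$. It therefore vanishes almost everywhere iff that form annihilates $W_d$. Other polynomials can be homogenised using $\sum_q\beta_q=1$.

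**Main result 4.1.** *For fixed $d$, one can compute in NC a list of pairs $(\chi_j,g_j)$ with the following properties. Each $\chi_j$ is the characteristic polynomial of a non-negative rational matrix, with spectral radius $\rho_j$. Each $g_j$ lies in $\mathbb Q[\lambda]^{Q^d}$. The vectors $g_j(\rho_j)$ span $W_d$.*

We prove this by giving a formula for $W_d$. We use the notation

$$T_w=M_w^{\otimes d},\qquad \mathcal A=\operatorname{span}_{\mathbb R}\{T_w:w\in\Sigma^*\},\qquad \Phi=\sum_{a\in\Sigma}T_a,\qquad L=\operatorname{span}_{\mathbb R}\{M_w\mathbf 1:w\in\Sigma^*\}.$$

The algebra $\mathcal A$ is finite-dimensional, hence topologically closed. It preserves $L^{\otimes d}$, which contains $\mathbf 1^{\otimes d}$. It also preserves $W_d$.

**Lemma 4.2.** $\mathcal AW_d\subseteq W_d$.

*Proof.* Let $a\in\Sigma$ and $c(z)=\mathbf 1^\top M_a\beta(z)$. For measurable $F\subseteq\Sigma^\omega$, we have

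$$\nu_q(aF)=\int_F(M_a\beta)_q\,d\nu,\qquad\text{and so}\qquad \nu(aF)=\int_Fc\,d\nu.$$

The second identity gives $\nu_q(aF)=\int_F\beta_q(az)\,c(z)\,d\nu(z)$. Hence $M_a\beta(z)=c(z)\beta(az)$ for almost every $z$.

The second identity also shows that, for a null set $N$, the set $\{z: az\in N,\ c(z)>0\}$ is null. Thus $T_a\beta(z)^{\otimes d}=c(z)^d\beta(az)^{\otimes d}$ lies in $W_d$ for almost every $z$. By minimality of $W_d$, we get $T_aW_d\subseteq W_d$. ∎

### 4.1 Rank-one limits

After many observations, a few more reveal almost nothing about the initial state or about the BSCC that the run enters. The next lemma expresses this algebraically.

**Lemma 4.3.** *For almost every $z$, there are a limit $E$ of positive multiples of matrices $M_w$, a BSCC $C$, and a probability row vector $\alpha$ supported on $C$, such that*

$$Ev=(\alpha v)\,\beta(z)\qquad\text{for all }v\in L.$$

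*Proof.* Start the LMC in a uniformly chosen state. Let $S_0,S_1,\dots$ be the states, let $O_1,O_2,\dots$ be the letters, and put $\mathcal F_n=\sigma(O_1,\dots,O_n)$. For a word $w$ of length $k$, let $B_{n,w}$ be the event $O_{n+1}\dots O_{n+k}=w$. For every event $F$,

$$\Pr[F\cap B_{n,w}\mid\mathcal F_n]-\Pr[F\mid\mathcal F_n]\Pr[B_{n,w}\mid\mathcal F_n]
=\mathbb E\Big[\big(\Pr[F\mid\mathcal F_{n+k}]-\Pr[F\mid\mathcal F_n]\big)1_{B_{n,w}}\,\Big|\,\mathcal F_n\Big].\tag{1}$$

By Lévy's theorem, this tends to $0$ in $L^1$.

We use (1) for finitely many words $w$ whose vectors $M_w\mathbf 1$ span $L$. The events $F$ we use are $\{S_0=p\}$ for $p\in Q$, and the events $F_C$ that the run eventually enters the BSCC $C$. In addition,

$$\Pr[F_C\setminus\{S_n\in C\}\mid\mathcal F_n]\to0\quad\text{in }L^1.\tag{2}$$

Along a suitable subsequence, these finitely many convergences hold almost surely. Fix a word $z$ for which they hold, for which the probabilities $\Pr[F\mid\mathcal F_n]$ converge as in Lévy's theorem, and whose prefixes all have positive probability. Almost every $z$ qualifies.

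The matrix

$$E_n=\frac{M_{z_1\dots z_n}}{\mathbf 1^\top M_{z_1\dots z_n}\mathbf 1}$$

is the conditional distribution of $(S_0,S_n)$ given $z_1\dots z_n$. Pass to a further subsequence along which $E_n\to E$, and put $\gamma=\mathbf 1^\top E$. For the events $\{S_0=p\}$, the Markov property and (1) give

$$EM_w\mathbf 1=(\gamma M_w\mathbf 1)\,\beta(z).$$

The limits of $\Pr[F_C\mid\mathcal F_n]$ sum to $1$, so for some $C$ the limit $c$ is positive. Let $\gamma_C$ agree with $\gamma$ on $C$ and vanish elsewhere. By (2), we have $\gamma_C\mathbf 1=c$. By (1) for $F_C$ together with (2), we have

$$\gamma_CM_w\mathbf 1=c\,\gamma M_w\mathbf 1.$$

So $\alpha=\gamma_C/c$ satisfies the claim on a spanning set of $L$. ∎

For such $z$, $E$ and $\alpha$, the matrix $E^{\otimes d}$ is non-negative and belongs to $\mathcal A$. It satisfies

$$E^{\otimes d}v=(\alpha^{\otimes d}v)\,\beta(z)^{\otimes d}\qquad\text{for all }v\in L^{\otimes d}.\tag{3}$$

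### 4.2 The Perron projector of a bottom component

Lem. 4.3 gives no way to compute $E$. We now find a computable matrix that factors through $E^{\otimes d}$ on a BSCC.

Fix a BSCC $C$. For $T\in\mathcal A$, let $T^C$ be its $C^d\times C^d$ block. For a vector $v$, let $v^C$ be its restriction to $C^d$. No transition leaves $C$, so

$$(TT')^C=T^C\,T'^C\qquad\text{and}\qquad(Tv)^C=T^Cv^C.$$

We call the tuples $(q,\dots,q)$ with $q\in C$ *diagonal*.

**Lemma 4.4.** *The spectral radius $\rho$ of $\Phi^C$ is a positive semisimple eigenvalue. Its spectral projector $R$ is non-negative, and $R\mathbf 1$ is positive at diagonal tuples. Moreover, there are non-negative vectors $\ell$ and $r$, positive at diagonal tuples, such that*

$$R\,T^CR=(\ell\,T^Cr)\,R\qquad\text{for all }T\in\mathcal A.\tag{4}$$

*Proof.* Since $C$ is strongly connected, all diagonal tuples lie in one strongly connected component $D$ of the graph of $\Phi^C$, and $D$ contains a cycle. Let $\rho_D>0$ be the Perron root of the $D\times D$ block of $\Phi^C$. Let $\ell$ and $r$ be positive left and right Perron vectors of that block with $\ell r=1$, extended by zero to $C^d$. Put

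$$m(w)=\rho_D^{-|w|}\,\ell\,T_w^Cr.$$

No path leaves $D$ and returns to it. Hence $m(w)$ is the probability of the prefix $w$ in the chain on $D$ with labelled transition probabilities $T_a(s,s')r(s')/(\rho_Dr(s))$, started in its stationary distribution $\ell(s)r(s)$. That chain is irreducible. So $m$ defines an ergodic shift-invariant probability measure on $\Sigma^\omega$.

Every entry of $T_w^C$ is at most $\max_{p,q\in C}M_w(p,q)^d$. This maximum is itself an entry of $T_w^C$ between two diagonal tuples. Therefore there is a constant $c$ such that

$$0\le T_w^C(s,s')\le c\,\rho_D^{|w|}\,m(w)\qquad\text{for all }w,s,s'.\tag{5}$$

Summing (5) over the words of each length shows that the powers of $\Phi^C/\rho_D$ are bounded. Since also $\rho\ge\rho_D$, we obtain that $\rho=\rho_D$, that this eigenvalue is semisimple, and that

$$R=\lim_n\frac1n\sum_{k<n}(\Phi^C/\rho)^k.$$

In particular $R\ge0$. Its $D\times D$ block is $r\ell$, which is positive on $D\times D$. So $R\mathbf 1$ is positive at diagonal tuples.

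Now consider the matrices $\mu(w)=\rho^{-|w|}R\,T_w^CR$. From $\Phi^CR=R\Phi^C=\rho R$, we get

$$\sum_a\mu(wa)=\mu(w)=\sum_a\mu(aw).$$

By (5), there is a constant $c'$ such that every entry satisfies $|\mu_{ss'}(w)|\le c'm(w)$. Hence $c'm+\mu_{ss'}$ defines a non-negative shift-invariant measure bounded by $2c'm$.

A finite invariant measure that is absolutely continuous with respect to an ergodic one is a multiple of it. So $\mu_{ss'}$ is a constant multiple of $m$. Evaluating at the empty word gives $\mu(w)=m(w)R$. This is (4) for $T=T_w$, and the general case follows by linearity. ∎

The measure $m$ generally differs from the distribution of the observations. Its only role is to establish (4), which then applies to every element of $\mathcal A$, including the limits from Lem. 4.3.

### 4.3 A formula for the identities

For a BSCC $C$, factor the characteristic polynomial of $\Phi^C$ as

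$$\chi_C(x)=(x-\rho_C)^{k_C}\psi_C(x),$$

where $\rho_C$ is the spectral radius and $\psi_C(\rho_C)\ne0$. Define

$$u_C=\psi_C(\Phi)\,\mathbf 1^{\otimes d},\qquad K_C=\{v\in L^{\otimes d}:v^C=0\},\qquad J_C=\{T\in\mathcal A:TK_C=0\}.$$

We shall see that $u_C$ agrees with an element of $W_d$ on the coordinates in $C^d$. Its other coordinates may be wrong, and multiplication by $J_C$ removes the error.

**Theorem 4.5.** *For every LMC and every $d\ge1$,*

$$W_d=\sum_{C\text{ a BSCC}}J_C\,u_C.$$

*Proof.* Let $R_C$ be the projector from Lem. 4.4, and put $\theta_C=\psi_C(\rho_C)\neq0$. Semisimplicity gives $\psi_C(\Phi^C)=\theta_CR_C$. Thus

$$u_C\in L^{\otimes d}\qquad\text{and}\qquad (u_C)^C=\theta_CR_C\mathbf 1.$$

*Inclusion $\subseteq$.* For almost every $z$, take $E$, $C$ and $\alpha$ from Lem. 4.3. The vector $\alpha^{\otimes d}$ is supported on $C^d$, so (3) shows that $E^{\otimes d}\in J_C$. Moreover, $\alpha^{\otimes d}$ is non-negative and positive at some diagonal tuple. By Lem. 4.4, it follows that $\alpha^{\otimes d}u_C\ne0$. Applying (3) to $v=u_C$ now yields $\beta(z)^{\otimes d}\in J_Cu_C$.

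*Inclusion $\supseteq$.* Fix a BSCC $C$ and a state $p\in C$. Since $\int\beta_p\,d\nu=1$, we can choose $z$ such that $\beta_p(z)>0$, $\beta(z)^{\otimes d}\in W_d$, and Lem. 4.3 applies. Let $E$ be the matrix it provides, and put $T=E^{\otimes d}$. The BSCC provided by that lemma plays no role here.

We have $(E\mathbf 1)_p=\beta_p(z)>0$, so $E(p,q)>0$ for some $q$. This $q$ lies in $C$, because no transition leaves $C$. So $T^C$ has a positive entry between diagonal tuples. Hence $\tau=\ell\,T^Cr$ is positive, where $\ell$ and $r$ are the vectors of Lem. 4.4 for $C$.

Consider $y=\psi_C(\Phi)\,T\,u_C\in L^{\otimes d}$. By (3), $Tu_C$ is a multiple of $\beta(z)^{\otimes d}$, so $y\in W_d$ by Lem. 4.2. By (4),

$$y^C=\theta_C^2\,R_CT^CR_C\mathbf 1=\theta_C^2\,\tau\,R_C\mathbf 1=\theta_C\tau\,(u_C)^C.$$

Thus $u_C-y/(\theta_C\tau)\in K_C$. It follows that $J_Cu_C=J_Cy$, which is contained in $W_d$ by Lem. 4.2. ∎

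*Proof of Main result 4.1.* The BSCCs are computable in NC. Lem. 2.1(3) gives rational bases of $L$ and of $\mathcal A$. For the latter, we apply it to the identity matrix under left multiplication by the $T_a$. Rational bases of $K_C$ and $J_C$ are then obtained as kernels.

Let $\chi$ be the characteristic polynomial of a non-negative matrix with spectral radius $\rho$. We claim that, for real $\lambda$,

$$\lambda=\rho\iff\chi(\lambda)=0\ \text{ and }\ \chi^{(i)}(\lambda)\ge0\text{ for all }i\ge1.\tag{6}$$

Indeed, $\rho$ is a root, and all roots have real part at most $\rho$. So $\chi(\rho+x)$ is a product of linear and quadratic polynomials with non-negative coefficients. Conversely, the right-hand side makes $\lambda$ a root and forces $\chi>0$ on $(\lambda,\infty)$.

By (6) and Lem. 2.1(2), we can determine which derivatives of $\chi_C$ vanish at $\rho_C$. This gives $k_C$. By Taylor expansion, $u_C$ is the value at $\lambda=\rho_C$ of the polynomial vector

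$$\sum_{i\ge k_C}\frac{\chi_C^{(i)}(\lambda)}{i!}\,(\Phi-\lambda I)^{i-k_C}\,\mathbf 1^{\otimes d}.$$

We multiply this vector by each basis element of $J_C$ and output the result together with $\chi_C$. Thm. 4.5 shows that the list is correct. ∎

By (6) and Lem. 2.1(2), we can therefore test in NC whether a rational linear form annihilates $W_d$. For example, $\nu_p$ and $\nu_q$ have total variation distance one iff $\beta_p\beta_q=0$ almost everywhere. So the problem of Chen and Kiefer (2014) is in NC.

## 5 Model Checking Conditional Independence of Streams

Fix a chain and a proposition $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$. For each *phase* $\varphi\in\{<,=,>\}$, let $\mathbf X_\varphi$ be the tuple of variables $X$ with $X^\varphi\in\mathbf X$. Define $\mathbf Y_\varphi$ and $\mathbf Z_\varphi$ likewise.

Let $\Gamma_\varphi$ be the set of letters $a=(\varphi,x,y,z)$, where each of $x,y,z$ is a value that the respective tuple takes on $Q$. There are at most $|Q|^3$ such letters. For each letter we define four matrices by setting columns of $P$ to zero.

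- $P_a^{XY}$ keeps the columns of the states with $\mathbf X_\varphi=x$, $\mathbf Y_\varphi=y$ and $\mathbf Z_\varphi=z$.
- $P_a^{X}$ keeps those with $\mathbf X_\varphi=x$ and $\mathbf Z_\varphi=z$.
- $P_a^{Y}$ keeps those with $\mathbf Y_\varphi=y$ and $\mathbf Z_\varphi=z$.
- $P_a^{\emptyset}$ keeps those with $\mathbf Z_\varphi=z$.

For a word $c$ over these letters, put

$$\Delta_c=P_c^{XY}\otimes P_c^{\emptyset}-P_c^{X}\otimes P_c^{Y}.$$

With $A_a=\operatorname{diag}(P_a^{XY}\otimes P_a^\emptyset,\ P_a^X\otimes P_a^Y)$, we have

$$\Delta_c=\begin{pmatrix}I&-I\end{pmatrix}A_c\begin{pmatrix}I\\I\end{pmatrix}.\tag{7}$$

In this section, we add to $Q$ a start state whose row in $P$ is $\pi$ and whose column is zero. Let $\iota$ be its unit row vector. The *future LMC* has transition matrix $P$ and emits the value of $\mathbf Z_>$ in each state that it enters. Let $\nu$, $\beta$ and $W_2$ refer to this LMC.

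**Lemma 5.1.** *The proposition holds at time $t$ iff*

$$(\iota\otimes\iota)\,\Delta_c\,w=0\qquad\text{for all }c\in\Gamma_<^t\,\Gamma_=\,\Gamma_>^*\text{ and all }w\in W_2.$$

*Proof.* Fix $n\ge t$, and call the slices $0,\dots,n$ the *window*. A word $c\in\Gamma_<^t\Gamma_=\Gamma_>^{n-t}$ specifies values $x,y,z$ for those random variables denoted by $\mathbf X,\mathbf Y,\mathbf Z$ that lie in the window. The remaining conditioning variables form the tail

$$\zeta=\mathbf Z_>^{n+1}\mathbf Z_>^{n+2}\cdots.$$

Given the window and $\mathbf V^n=q$, the tail has distribution $\nu_q$. Hence, for measurable $F$,

$$\Pr[x,y,z,\ \zeta\in F]=\int_F\iota P_c^{XY}\beta\,d\nu.$$

In the same way, $\iota P_c^X\beta$, $\iota P_c^Y\beta$ and $\iota P_c^\emptyset\beta$ are the densities for $(x,z)$, $(y,z)$ and $z$. Conditional probabilities given $(z,\zeta)$ are obtained by dividing by the last density. Where that density vanishes, all four vanish.

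So the window parts of $\mathbf X$ and $\mathbf Y$ are independent given *all* of $\mathbf Z$ iff, for every such $c$,

$$(\iota P_c^{XY}\beta)(\iota P_c^\emptyset\beta)=(\iota P_c^X\beta)(\iota P_c^Y\beta)\qquad\nu\text{-almost everywhere}.$$

This equation says that $(\iota\otimes\iota)\Delta_c$ annihilates $\beta^{\otimes2}$ almost everywhere, that is, that it annihilates $W_2$. As $n$ grows, the window parts generate the $\sigma$-algebras denoted by $\mathbf X$ and $\mathbf Y$. The claim follows. ∎

**Theorem 5.2.** *Problems 1 and 2 of Main result 3.2 are in NC for explicit chains and in PSPACE for DBNs.*

*Proof.* We compute a basis of the span of the matrices $\Delta_c$, where $c$ ranges over $\Gamma_<^t\Gamma_=\Gamma_>^*$ for Problem 1 and over $\Gamma_<^*\Gamma_=\Gamma_>^*$ for Problem 2. By (7), this takes three applications of Lem. 2.1(3), one per phase, with the $A_a$ acting on matrices by left multiplication.

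For each basis element $\Delta$ and each pair $(\chi_j,g_j)$ from Main result 4.1, we test whether $(\iota\otimes\iota)\Delta\,g_j(\rho_j)=0$. This is in NC by (6) and Lem. 2.1(2). Correctness follows from Lem. 5.1. ∎

The matching lower bound is a routine simulation.

**Lemma 5.3.** *Problems 1–4 of Main result 3.2 are PSPACE-hard for DBNs. So is Granger non-causality.*

*Proof.* Take a deterministic linear-space Turing machine and an input. Assume that, on acceptance, the machine remains forever on the first cell in its accepting state. Use one variable per cell, holding the symbol and, if the head is there, the control state. Each such variable is a function of at most three variables of the previous slice, so the tables have polynomial size.

Add a variable $X$ that is a fresh fair coin in every slice. Add a variable $Y$ with $Y^0=0$. Let $Y^{t+1}=X^t$ if the first cell shows the accepting state at time $t$, and $Y^{t+1}=0$ otherwise.

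If the machine does not accept, then $Y$ is constant. So $(X^*\perp Y^*)$ and $(Y^=\perp X^<\mid Y^<)$ hold at all times and in the stationary regime, and $I(X^{0:n};Y^{0:n})=0$.

If it accepts, then $Y^{t+1}=X^t$ for all large $t$. So the first proposition fails at every time, both fail in the stationary regime, and the mutual information is unbounded. Since PSPACE is closed under complement, the claim follows. ∎

We now turn to arbitrary temporal specifications.

**Theorem 5.4.** *The times at which a stream CI proposition holds form the zero set of a rational LRS. This LRS is computable in polynomial time for explicit chains and in exponential time for DBNs. Consequently, traces are ultimately periodic, and stream LTL and NBA model checking are Turing-equivalent to the Skolem problem.*

*Proof.* For each pair $(\chi_j,g_j)$, we factor $\chi_j$ in polynomial time (Lenstra, Lenstra and Lovász 1982) and identify the minimal polynomial of $\rho_j$ using (6). We reduce $g_j$ modulo this polynomial. A *rational* linear form annihilates $g_j(\rho_j)$ iff it annihilates every coefficient vector of the remainder. The forms in Lem. 5.1 are rational, so we may replace $W_2$ there by the list $w_1,\dots,w_k$ of all these rational coefficient vectors.

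Using Lem. 2.1(3), compute a matrix $U$ whose column space is the span of the vectors $A_c\binom{w_i}{w_i}$ with $c\in\Gamma_=\Gamma_>^*$. Put

$$s=(\iota\otimes\iota,\ -\iota\otimes\iota),\qquad \Theta(S)=\sum_{a\in\Gamma_<}A_aSA_a^\top.$$

By (7) and Lem. 5.1, the proposition holds at time $t$ iff

$$u_t:=\sum_{c\in\Gamma_<^t}\|sA_cU\|^2=s\,\Theta^t(UU^\top)\,s^\top$$

is zero. Since $\Theta$ is a rational linear map, $(u_t)$ is a rational LRS. Its zero set is ultimately periodic by the Skolem–Mahler–Lech theorem.

After a finite prefix, an LRS splits effectively along residue classes into subsequences that are identically zero or have finitely many zeros (Berstel and Mignotte 1976). For a subsequence of the second kind, we query a Skolem oracle on successive tails until it reports that no zero remains. This computes the trace as an ultimately periodic word, which can be checked against any LTL formula or NBA.

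The converse reduction is due to Aghamov et al. (2025, Lem. 5.1), who showed that "eventually $(X^=\perp Y^=)$" is Skolem-hard. ∎

## 6 The Stationary Regime and Information Leakage

In the stationary regime, the conditioning set can be infinite in both directions. We treat the past by applying Sec. 4 to the time-reversed chain.

**Theorem 6.1.** *Whether a stream CI proposition holds in the stationary regime is decidable in NC for explicit chains and in PSPACE for DBNs. In particular, this applies to Granger non-causality.*

*Proof.* Let $\psi$ be the characteristic polynomial of $P$ with all factors $x-1$ removed. The eigenvalue $1$ is semisimple, so $\bar\pi=\pi\,\psi(P)/\psi(1)$, which is computable in NC. Restrict $Q$ to the support of $\bar\pi$, which no transition leaves. Put $\Pi=\operatorname{diag}(\bar\pi)$. Define $\Delta_c$ and the future LMC as in Sec. 5, without a start state.

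The *past LMC* has the transition matrix $\tilde P(q,p)=\bar\pi(p)P(p,q)/\bar\pi(q)$. It emits the value of $\mathbf Z_<$ in each state that it *leaves*. Let $\tilde\nu$, $\tilde\beta$ and $\tilde W_2$ refer to this LMC.

Consider a window $-k,\dots,n$ with $k,n\ge0$, and a word $c\in\Gamma_<^k\Gamma_=\Gamma_>^n$ specifying values $x,y,z$. The conditioning variables outside the window form two tails,

$$\tilde\zeta=\mathbf Z_<^{-k-1}\mathbf Z_<^{-k-2}\cdots\qquad\text{and}\qquad\zeta=\mathbf Z_>^{n+1}\mathbf Z_>^{n+2}\cdots.$$

Given the states at times $-k-1,\dots,n$, the tails are independent. Their distributions are $\tilde\nu_p$ and $\nu_q$, where $p=\mathbf V^{-k-1}$ and $q=\mathbf V^n$. Therefore

$$\Pr[\tilde\zeta\in\tilde F,\ x,y,z,\ \zeta\in F]=\int_{\tilde F}\int_F\tilde\beta^\top\Pi\,P_c^{XY}\beta\;d\nu\,d\tilde\nu.$$

The argument of Lem. 5.1 now shows that the proposition holds iff, for all $c\in\Gamma_<^*\Gamma_=\Gamma_>^*$,

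$$(\tilde\beta^{\otimes2})^\top(\Pi\otimes\Pi)\,\Delta_c\,\beta^{\otimes2}=0\qquad(\tilde\nu\otimes\nu)\text{-almost everywhere}.$$

By Fubini's theorem, this holds iff the bilinear form $(\Pi\otimes\Pi)\Delta_c$ vanishes on $\tilde W_2\times W_2$.

We compute a basis of the span of the $\Delta_c$ as in Thm. 5.2, and we apply Main result 4.1 to both LMCs. It remains to test equations of the form

$$\tilde g_i(\tilde\rho_i)^\top(\Pi\otimes\Pi)\,\Delta\,g_j(\rho_j)=0.$$

By (6), each test is a polynomial system in two real variables, so Lem. 2.1(2) applies. ∎

This theorem also answers a question that is phrased entirely in terms of finite horizons. For sets of variables $\mathbf X,\mathbf Y,\mathbf Z$, let

$$I_n=I(\mathbf X^{0:n-1};\mathbf Y^{0:n-1}\mid\mathbf Z^{0:n-1}),$$

computed from the given initial distribution $\pi$. It measures what $n$ steps of $\mathbf Y$ reveal about $\mathbf X$ to an observer of $\mathbf Z$.

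**Theorem 6.2.** *For every DBN or explicit chain, there is $\kappa\ge0$ such that $I_n=\kappa n+O(1)$. We have $\kappa=0$ iff*

$$(\mathbf X^=\perp\mathbf Y^*\mid\mathbf X^<,\mathbf Z^*)$$

*holds in the stationary regime. Hence boundedness of $I_n$ is decidable in NC for explicit chains and in PSPACE for DBNs.*

*Proof.* Put $b=\log|Q|$. Fix a set $\mathbf U$ of variables. Let $H_n(\mu)$ be the entropy of $\mathbf U^{0:n-1}$ under the initial distribution $\mu$. Let $f_n$ be the column vector whose entry at $q$ is this entropy for the initial state $q$.

*Reduction to the stationary regime.* Conditioning on the initial state gives $|H_n(\mu)-\mu f_n|\le b$. Shifting the window by one step gives $|H_n(\mu)-H_n(\mu P)|\le b$. So the entries of $(I-P)f_n$ are at most $2b$ in absolute value.

Since $1$ is a semisimple eigenvalue of $P$, we can write $\pi-\bar\pi=\xi(I-P)$ for some row vector $\xi$. Then $(\pi-\bar\pi)f_n$ is bounded in $n$. Thus $H_n(\pi)=H_n(\bar\pi)+O(1)$.

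*Linear growth.* Write $H_n=H_n(\bar\pi)$. The quantity $H_m+H_n-H_{m+n}$ is the mutual information of two consecutive blocks. These blocks are independent given $\mathbf V^m$, so it lies in $[0,b]$. Hence $H_n$ is subadditive and $H_n-b$ is superadditive. Fekete's lemma yields

$$n\,h(\mathbf U)\le H_n\le n\,h(\mathbf U)+b,$$

where $h(\mathbf U)$ is the stationary entropy rate. Writing $I_n$ as a signed sum of four entropies, we obtain $I_n=\kappa n+O(1)$ with

$$\kappa=\big[h(\mathbf X\cup\mathbf Z)-h(\mathbf Z)\big]-\big[h(\mathbf X\cup\mathbf Y\cup\mathbf Z)-h(\mathbf Y\cup\mathbf Z)\big].$$

*Vanishing of the rate.* Pinsker's formula (see Downarowicz 2011) states that any two jointly stationary finite-valued processes satisfy

$$h(\mathbf X\cup\mathbf U)-h(\mathbf U)=H\big(\mathbf X^0\mid(\mathbf X^s)_{s<0},(\mathbf U^s)_{s\in\mathbb Z}\big).$$

Applying it to both brackets gives, at time $0$ of the stationary regime,

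$$\kappa=H(\mathbf X^=\mid\mathbf X^<,\mathbf Z^*)-H(\mathbf X^=\mid\mathbf X^<,\mathbf Y^*,\mathbf Z^*).$$

This is a conditional mutual information. It is non-negative, and it vanishes iff the stated CI proposition holds. Thm. 6.1 decides that proposition. ∎

Thms. 5.2, 5.4, 6.1 and 6.2, together with Lem. 5.3, prove Main result 3.2.

## 7 Discussion: The Limits of Decidability

Conditional independence asserts that an *equation* holds *almost surely*. Neither feature can be relaxed. We show this with the encoding of probabilistic automata that Carelli and Finkbeiner (2026, Thm. 14) also use.

**Proposition 7.1.** *For DBNs with binary variables $X,Y$ and a variable $Z$, the following questions are undecidable.*

1. *Is $\operatorname{Cov}(X^t,Y^t\mid Z^*)\ge0$ almost surely for all $t$?*
2. *With positive probability, are the streams $X^*$ and $Y^*$ independent under the conditional distribution given $Z^*$?*

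*Proof.* Let $f(w)$ be the acceptance probability of a rational probabilistic automaton. It is undecidable whether $f(w)>\frac12$ for some $w$, and whether $f(w)=\frac12$ for some $w$ (Paz 1971; Gimbert and Oualhadj 2010).

In each step, let $Z$ be drawn uniformly from the input letters and a stop symbol $\#$, while a hidden variable runs the automaton. Once $\#$ is drawn, $Z$ stays $\#$ forever. Before that moment, $X=Y=0$. At that moment, $X$ is set by a fair coin, and $Y$ is set to $1-X$ if the automaton accepts and to $X$ otherwise. Both then keep their values.

Almost surely the stream $Z^*$ has the form $w\#^\omega$, and every $w$ has positive probability. Given this value, each of the streams $X^*$ and $Y^*$ is determined by its final bit. These two bits have covariance $(1-2f(w))/4$. So the first question has a negative answer iff $f(w)>\frac12$ for some $w$. The second has a positive answer iff $f(w)=\frac12$ for some $w$. ∎

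## 8 Conclusion

We have shown that conditional independence between infinite streams of a DBN is decidable in polynomial space, both from the initial distribution and in the stationary regime. This gives exact procedures for stream non-interference, for Granger non-causality with hidden variables, and for boundedness of information leakage. For arbitrary temporal specifications, the Skolem problem identified by Aghamov et al. is the only obstacle, even when the atomic propositions concern infinite streams.

All of the upper bounds rest on Thm. 4.5, which reduces the almost-sure identities of the limit posterior to linear algebra and one Perron root per bottom component. That theorem concerns a single observer. We leave open the corresponding question for the joint identities of several observers who see different streams.
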